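# An exponential separation between node-based and arc-based hop-indexed formulations under branch-and-cut

Claude

*Autonomous unpublished manuscript*

We ask whether branching and cutting can make up for the absence of hop-indexed arc variables in node-based models of hop-constrained trees. Against the simplest arc-based model they can: in the spanning case, its linear programming bound has a polynomial-size branch-and-cut proof in the basic node-based model. Against the layered graph model they cannot.

Consider spanning trees with hop limit 5 in a complete graph with $n+1$ nodes. We show that, for some $\varepsilon>0$ and all large $n$, every node-based model with at most $2^{n^\varepsilon}$ inequalities, fixed before the costs are known, has a metric instance on which every branch-and-cut proof of optimality has more than $2^{n^\varepsilon}$ nodes. On the same instance, the linear programming relaxation of the layered graph model gives the optimal value. Arbitrary split disjunctions and split cuts are allowed. The result persists even if the model keeps the hop-indexed variables of all but $n^{3/2}$ arcs.

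**KEYWORDS**

hop constraint, hop-indexed model, layered graph, branch-and-cut, integer programming, proof complexity

---

In the hop-constrained Steiner tree problem we are given a graph with nodes $N_0=\{0,1,\dots,n\}$, arc costs $c_{ij}$, a set of required nodes and an integer $H$. We seek a cheapest arborescence rooted at 0 that reaches every required node within $H$ arcs. Arc-based models use variables $z_{ij}^h$, which say that arc $(i,j)$ enters a node of depth $h$. They include the simple model $AH$ of Gouveia [12] and the much stronger layered graph model of Gouveia, Simonetti and Uchoa [13]. Node-based models are smaller, because they record depths only at the nodes. They include the Miller–Tucker–Zemlin models [11], the assignment model of Sinnl and Ljubić [19] and the partial-ordering model studied by Jabrayilov [14].

Fortz, Gouveia and Moura [7] proved that the linear programming (LP) relaxation of $AH$ implies that of the assignment model, even after an exponential family of inequalities is added to the latter. They also noted that LP bounds do not settle which model is faster to solve, and asked what the layered graph cuts imply for the node variables. The practical issue is whether the arc variables are needed at all. One might hope that better inequalities, together with the cuts and branchings of a solver, can always replace them at a moderate price.

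In this paper we show that the price can be exponential. The advantage of $AH$ established in [7] can always be recovered by a polynomial amount of branching (Proposition 1). The advantage of the layered graph cuts cannot (Proposition 2). The lower bound holds for spanning trees with $H=5$ and metric costs, and it applies to every cost-independent node-based model with at most $2^{n^\varepsilon}$ inequalities, including models not yet proposed. Several standard exponential families of inequalities may be added without being counted. The bound is asymptotic, and it concerns proofs of exact optimality.

The closest earlier work is in proof complexity. Pudlák [18] proved exponential lower bounds for cutting planes. Fleming *et al.* [6] treated branching on general disjunctions [1] with bounded coefficients, and Gläser and Pfetsch [9] removed the restriction on the coefficients. It is also known that extended formulations can strengthen split cuts [3], and that reasoning with products of variables can be exponentially more efficient than cutting planes [10]. These size lower bounds concern one prescribed system of inequalities, and they divide its variables between two parties. Here the system is arbitrary, and the ordinary arc variables depend on the data of both parties. We deal with this by hiding the informative arcs among decoys, held by a third party, and eliminating the parties one at a time. The elimination builds on the lifting method of Garg *et al.* [8] and Lovett *et al.* [17].

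Throughout, the graph is complete and every node is required. We write $N_1=\{1,\dots,n\}$, $H_1=\{1,\dots,H\}$, $H_2=\{2,\dots,H\}$ and $[m]=\{1,\dots,m\}$. Logarithms written $\log$ are in base 2.

## 1 | NODE-BASED HOP-INDEXED MODELS

### 1.1 | Models and local inequalities

Let $x_{ij}$ indicate that $i$ is the parent of $j$, and let $v_j^h$ indicate that $j$ has depth $h$. The basic backward model $BNH$ of [7] consists of the bounds $0\le x,v\le1$ and the constraints

$$\sum_i x_{ij}=1,\qquad \sum_{h\in H_1}v_j^h=1,\qquad v_j^1=x_{0j}\qquad j\in N_1,\tag{1}$$

$$v_j^h+x_{ij}\le v_i^{h-1}+1,\qquad v_i^H+x_{ij}\le 1\qquad i,j\in N_1,\ i\ne j,\ h\in H_2.\tag{2}$$

We need a definition that covers all models of this kind. A *labelled tree* is a spanning arborescence rooted at 0, with a label from $H_1$ at each node of $N_1$. It is *feasible* if every label equals the depth of its node. Fix a set $B$ of arcs between nodes of $N_1$. The *vector* of a labelled tree consists of its arc indicators $x_{ij}$, its label indicators $v_j^h$, and the products $z_{ij}^h=x_{ij}v_j^h$ for $(i,j)\in B$ and $h\in H_2$.

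A linear inequality in these variables is *valid* if the vectors of all feasible trees satisfy it. A *$B$-model* is any system of valid inequalities, with an equation counted as two inequalities. It *omits* the arcs between nodes of $N_1$ that are not in $B$. A *node-based model* is a $B$-model with $B=\emptyset$. The Miller–Tucker–Zemlin variables $\sum_h hv_j^h$ and the partial-ordering variables $\sum_{h'<h}v_j^{h'}$ are linear in $v$, so models that use them are covered by substitution.

A *$j$-move* takes a feasible tree in which $j$ is a leaf and gives $j$ a different parent, without changing any label. A valid inequality is *$k$-local* if there are at most $k$ nodes $j$ for which some $j$-move produces a vector that violates it. The following inequalities are 1-local.

- Valid inequalities whose arc variables all enter the same node. These include the generalized inequalities (13), (14) and (17) of [7].
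- Inequalities in $x$ that hold for all spanning arborescences, such as the subtour elimination and directed cut constraints.
- Inequalities in $x$ that hold for every spanning arborescence in which one specified node has depth at most $H$, such as the jump inequalities (see [5]).

### 1.2 | Branch-and-cut proofs

Let $F$ be a model and let $r\ge2$. A *branch-and-cut proof of $cx>\zeta$ with $r$-row cuts* is a finite rooted tree with a system of inequalities at each node. The root system consists of $F$ and $cx\le\zeta$. An *aggregated row* of a system is a nonnegative combination of its inequalities. Each node is of one of three kinds.

- A *branching node* has two children, each of which adds one linear inequality. Every 0–1 vector must satisfy at least one of the two.
- A *cutting node* has one child, which adds a linear inequality that holds for all 0–1 solutions of some $r$ or fewer aggregated rows.
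- A *leaf* has $0\ge1$ as an aggregated row, that is, its LP is infeasible.

The *size* of the proof is its number of nodes. Coefficients are unrestricted. For integer costs with optimal value $\mathrm{OPT}$, a *proof of optimality* is a proof of $cx>\mathrm{OPT}-1$.

Every split disjunction is a permitted branching. Every split cut is a 2-row cut, since Farkas' lemma supplies one aggregated row for each side of the split. Thus Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts are included, as are all knapsack cuts. Adding variables is not included. Neither is discarding feasible solutions by symmetry or dominance arguments.

## 2 | ARC-BASED HOP-INDEXED MODELS

The model $AH$ has nonnegative variables $z_{0j}^1$ for $j\in N_1$, and $z_{ij}^h$ for distinct $i,j\in N_1$ and $h\in H_2$. All other symbols $z_{ij}^h$ stand for zero. Its constraints are

$$\sum_i x_{ij}=1,\qquad \sum_h z_{ij}^h=x_{ij},\tag{3}$$

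$$z_{ij}^h\le\sum_k z_{ki}^{h-1}\qquad i,j\in N_1,\ i\neq j,\ h\in H_2.\tag{4}$$

Let $W\subseteq N_1\times H_1$ contain all pairs $(t,1),\dots,(t,H)$ for some node $t$. The path from the root to $t$, with each node paired with its depth, has to enter $W$. This gives the *layered cut*

$$\sum_{(j,h)\in W,\ (i,h-1)\notin W} z_{ij}^h\ \ge\ 1.\tag{5}$$

We denote by $LG$ the model $AH$ with all layered cuts. Its inequalities are implied by the layered graph model of [13].

The substitution $v_j^h=\sum_i z_{ij}^h$ expresses every node-based inequality in the arc variables. The question is therefore what can be recovered in the other direction.

## 3 | RELATIONS BETWEEN THE FORMULATIONS

We first show that the LP advantage of $AH$ costs a node-based model only polynomial work.

**Proposition 1** *If the LP value of $AH$ exceeds $\zeta$, then $BNH$ has a branch-and-cut proof of $cx>\zeta$ of size polynomial in $n$ and $H$, using only split disjunctions.*

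**Proof** For $j\in N_1$, let $Q_j$ be the polyhedron of points $(x,v)$ for which there are numbers $z_{ij}^h\ge0$, for $i\in N_1\setminus\{j\}$ and $h\in H_2$, with

$$\sum_h z_{ij}^h=x_{ij},\qquad\sum_i z_{ij}^h=v_j^h,\qquad z_{ij}^h\le v_i^{h-1}.$$

An LP solution of $BNH$ that lies in every $Q_j$ extends to an LP solution of $AH$. Hence the root system becomes infeasible when the inequalities describing all the $Q_j$ are added. By Helly's theorem, $O(n^2+nH)$ of them suffice. We add these one at a time.

Write such an inequality of $Q_j$ as $\pi\cdot(x,v)\ge\delta$ with integer data, and branch on it and on $\pi\cdot(x,v)\le\delta-1$. On the second side, branch on the variables $x_{ij}$ until one is fixed to 1, and then do the same with the $v_j^h$. This takes $O(nH)$ nodes. By (1) and (2), every LP solution with $x_{ij}=v_j^h=1$ lies in $Q_j$. So all leaves on this side are infeasible. $\square$

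The next proposition is our main result.

**Proposition 2** *There is an $\varepsilon>0$ such that the following holds for $H=5$ and all sufficiently large $n$. Let $F$ be a $B$-model that omits at least $n^{3/2}$ arcs, for example a node-based model. Suppose that at most $2^{n^\varepsilon}$ inequalities of $F$ are not $n^\varepsilon$-local. Then there are symmetric integer costs between $1$ and $2n$, satisfying the triangle inequality, for which:*

1. *the LP value of $LG$ equals $\mathrm{OPT}$;*
2. *every branch-and-cut proof of optimality from $F$, with cuts from at most $n^\varepsilon$ rows, has size greater than $2^{n^\varepsilon}$.*

*In statement 1 it suffices to add to $AH$ a list of at most $2n$ layered cuts that depends only on $n$ and $B$.*

The last sentence shows that the arc-based model can be compact and, like $F$, fixed before the costs are known. Section 4 constructs the instances, Section 5 develops the elimination argument, and Section 6 completes the proof.

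## 4 | THE INSTANCES

### 4.1 | An assignment problem

Let $\nu$ be the largest even integer not exceeding $n^{1/256}$. There is a constant $\gamma>0$ such that, for all large even $\nu$, some cubic graph on $\nu$ vertices has the following property: every set $S$ of at most $\nu/2$ vertices has at least $\gamma|S|$ neighbours outside $S$ [4]. Fix such a graph.

Make a *client* for each vertex and a *server* for each vertex but one. A server is *adjacent* to the four clients in the closed neighbourhood of its vertex. Let $E$ be the set of servers, and let $E(u)$ be the set of servers adjacent to client $u$. A *matching* assigns distinct adjacent clients to all the servers. Matchings exist, and each *misses* exactly one client.

Put $m=(4\nu^2)^3$. An *address* is a vector $a\in[m]^E$. A *table* $b$ specifies, for each $e\in E$ and $p\in[m]$, a client $b_{e,p}$ adjacent to $e$. The pair $(a,b)$ is *admissible* if $e\mapsto b_{e,a_e}$ is a matching. It then misses the client that this matching misses.

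We introduce *selectors*, which are switched on by the address:

- $s(u,\pi)$, for each client $u$ and $\pi\in[m]^{E(u)}$, is on if $a$ agrees with $\pi$ on $E(u)$;
- $s^+(e,p)$ is on if $a_e=p$, and $s^-(e,p)$ is on if $a_e\ne p$.

For each triple $(u,e,p)$ with $e\in E(u)$ and $p\in[m]$ we introduce three *gates*, which are switched on by the table. Each gate $g$ has a set $I(g)$ of selectors as its *inputs* (Table 1). Exactly one input is on, and we denote it by $\mathrm{in}(g,a)$.

| Gate $g$ | On if | Inputs $I(g)$ |
|---|---|---|
| $g^1(u,e,p)$ | $b_{e,p}=u$ | all $s(u,\pi)$ |
| $g^2(u,e,p)$ | $b_{e,p}\ne u$ | $s^-(e,p)$ and all $s(u,\pi)$ with $\pi_e=p$ |
| $g^3(u,e,p)$ | $b_{e,p}=u$ | $s^+(e,p)$ and $s^-(e,p)$ |

**TABLE 1** The gates.

Finally, we introduce a set $\mathcal D$ of *demands*. Each demand $d$ has a set $J_d$ of gates and a set $I_d$ of selectors (Table 2). At most one selector of $I_d$ is on. We write $d(u,a)$ for the demand of type 1 indexed by $u$ and the restriction of $a$ to $E(u)$.

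| Type | Index | Gates $J_d$ | Selectors $I_d$ |
|---|---|---|---|
| 1 | $(u,\pi)$ | $g^1(u,e,\pi_e)$ for $e\in E(u)$ | all $s(u,\pi')$ with $\pi'\ne\pi$ |
| 2 | $(u,e,p)$ | $g^1(u,e,p)$, $g^2(u,e,p)$ | all $s(u,\pi)$ with $\pi_e=p$ |
| 3 | $(u,e,p)$ | $g^2(u,e,p)$, $g^3(u,e,p)$ | $s^-(e,p)$ |
| 4 | $(e,p)$ | $g^3(u,e,p)$ for $u$ adjacent to $e$ | $s^+(e,p)$ |

**TABLE 2** The demands.

The *supply* of $d$ is the number of selectors of $I_d$ that are on, plus the number of gates $g\in J_d$ that are on and have $\mathrm{in}(g,a)\notin I_d$.

**Proposition 3** *(a) For every gate $g$ and every $s\in I(g)$, exactly one demand $d$ has $g\in J_d$ and $s\notin I_d$.*

*(b) If $(a,b)$ is admissible and misses $u$, then $d(u,a)$ has supply 0 and every other demand has supply 1.*

**Proof** (a) For $g^1(u,e,p)$ and $s(u,\pi)$, the demand is the one of type 1 with index $(u,\pi)$ if $\pi_e=p$, and the one of type 2 otherwise. For $g^2$, it has type 2 if $s=s^-(e,p)$ and type 3 otherwise. For $g^3$, it has type 3 if $s=s^+(e,p)$ and type 4 otherwise.

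(b) If a selector of $I_d$ is on, the tables show that it is an input of every gate of $J_d$, so the supply is 1. Otherwise the supply is the number of gates of $J_d$ that are on. This number is 1 for types 2, 3 and 4. A demand of type 1 with no selector on is $d(u',a)$ for some client $u'$, and its supply is the number of servers matched to $u'$. $\square$

### 4.2 | The graph and its layered cuts

Let $k=12(\nu-1)m$ be the number of gates, and put

$$\beta=1+\lceil4\log m\rceil,\qquad q=2^\beta,\qquad M=(kq\nu)^3,\qquad K=|\mathcal D|+kM.$$

Each gate receives $M$ copies, indexed by $\mu\in[M]$. The costs depend on a vector $\chi\in\{0,1\}^{\mathcal D}$, to be chosen in Section 4.3. Table 3 lists the nodes, a *level* for each node, and the *listed edges* with their base costs $c^0$. The root has level 0.

| Nodes | Level | Listed edges (base cost 0 unless stated) |
|---|---|---|
| spine $\mathrm{sp}_1,\dots,\mathrm{sp}_4$ | 1, …, 4 | the path $0,\mathrm{sp}_1,\dots,\mathrm{sp}_4$ |
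| selector $s$ | 1 | to 0, with cost equal to the number of demands $d$ with $s\in I_d$ |
| relay $\mathrm{rel}(g,\mu,s)$, $s\in I(g)$ | 2 | to $s$, with cost 1; to $\mathrm{sp}_2$ |
| junction $\mathrm{jun}(g,\mu)$ | 3 | to every $\mathrm{rel}(g,\mu,s)$, with cost 1 |
| $\mathrm{byp}_3(g,\mu)$, $\mathrm{byp}_4(g,\mu)$ | 3, 4 | to each other; from $\mathrm{byp}_3(g,\mu)$ to every $\mathrm{rel}(g,\mu,s)$ |
| guard $\mathrm{grd}(g,\mu)$ | 4 | to $\mathrm{jun}(g,\mu)$ and $\mathrm{byp}_4(g,\mu)$ |
| $\mathrm{alt}_2(d),\mathrm{alt}_3(d),\mathrm{alt}_4(d)$ | 2, 3, 4 | a path in this order; from $\mathrm{alt}_2(d)$ to every $s\in I_d$ |
| $\mathrm{out}(d)$ | 4 | to every $\mathrm{jun}(g,\mu)$ with $g\in J_d$ |
| twins $t_\eta(d)$, $\eta\in\{0,1\}$ | 5 | to $\mathrm{out}(d)$ and $\mathrm{alt}_4(d)$; to $\mathrm{sp}_4$, with cost 1 if $\eta=\chi_d$ |

**TABLE 3** The graph.

In addition, each selector, each junction, and each node named byp, alt or out is joined to the root by a private path of five listed edges of cost 0. If the node has level $l$, the inner nodes of this path have levels $1,2,3,\min\{4,l+1\}$, starting from the root. To *park* the node is to attach it through this path, at depth 5.

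Since $k=O(\nu^7)$, $q=O(\nu^{24})$ and $M=O(\nu^{96})$, we have used $O(\nu^{127})$ nodes. This is at most $\sqrt n/4$ for large $n$. We place them in $N_1$ so that **every arc from a relay to its junction is omitted by $F$**. These arcs form disjoint stars, which can be placed greedily. Indeed, while at most $\sqrt n/4$ nodes are in use, at least $n^{3/2}/2$ omitted arcs join unused nodes, so some unused node is the head of at least $\sqrt n/2$ of them. The placement depends only on $n$ and $B$.

The remaining nodes get level 1 and a listed edge of cost 0 to the root. Every unlisted edge has base cost $K$. The actual costs are $c=c^0+K$. They lie in $[K,2K]$, so they satisfy the triangle inequality, and $K\le n$. Every spanning tree and every solution of (3) has $cx=c^0x+nK$, so we may work with $c^0$.

**Proposition 4** *Equations (3), nonnegativity and $K$ layered cuts imply $c^0x\ge K$. These cuts belong to a list of at most $2K$ cuts that does not depend on $\chi$.*

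**Proof** Let $W_0$ consist of the pairs $(j,h)$ with $h$ smaller than the level of $j$. The ends of a listed edge differ in level by at most 1, so no listed edge enters $W_0$ in the sense of (5).

For a demand $d$, add to $W_0$ the following nodes, each paired with its level:

- the nodes $t_{\chi_d}(d)$, $\mathrm{out}(d)$, $\mathrm{alt}_2(d)$, $\mathrm{alt}_3(d)$, $\mathrm{alt}_4(d)$, and the selectors of $I_d$;
- for all $g\in J_d$ and all $\mu$, the junction $\mathrm{jun}(g,\mu)$ and the relays $\mathrm{rel}(g,\mu,s)$ with $s\in I(g)\cap I_d$.

A listed edge enters this set only by going from a node that was not added to an added node one level higher. So the listed arcs in the cut are:

- $(0,s)$ in position 1, for $s\in I_d$;
- $(\mathrm{rel}(g,\mu,s),\mathrm{jun}(g,\mu))$ in position 3, for $g\in J_d$, $s\in I(g)\setminus I_d$ and all $\mu$;
- $(\mathrm{sp}_4,t_{\chi_d}(d))$ in position 5.

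For a copy $(g,\mu)$, add to $W_0$ its guard in positions 4 and 5, its junction in positions 3 and 4, its two byp nodes at their levels, and all its relays in position 2. The listed arcs in this cut are $(s,\mathrm{rel}(g,\mu,s))$ in position 2 and $(\mathrm{rel}(g,\mu,s),\mathrm{jun}(g,\mu))$ in position 4, for $s\in I(g)$.

Now sum these $K$ cuts. By Proposition 3(a), an arc from a relay to its junction has coefficient 1 in position 3. It also has coefficient 1 in position 4. Every other variable $z_{ij}^h$ of a listed edge has coefficient at most $c^0_{ij}$ by construction, and a variable of an unlisted edge has coefficient at most $K$. Hence $c^0x=\sum c^0_{ij}z_{ij}^h\ge K$.

The cut of a demand $d$ depends on $\chi$ only through $\chi_d$, which gives the last assertion. $\square$

### 4.3 | Trees that are almost feasible

Let $\Sigma=\{0,1\}^\beta$. A gate has at most $m^4$ inputs, so we can give them distinct codes of $\beta-1$ bits. Define $\varphi_g(a,b)\in\Sigma$ as follows: its first bit tells whether $g$ is on, and its other bits are the code of $\mathrm{in}(g,a)$. Thus **each bit of $\varphi_g$ depends on $a$ alone or on $b$ alone**.

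Fix a default input $s_0(g)$. For $y\in\Sigma$, let $\mathrm{dec}_g(y)$ be the input coded by $y$ if the first bit is 1 and the other bits form a code. Otherwise let it be $s_0(g)$.

A *secret* $\sigma\in[M]^k$ selects one *live* copy $\sigma_g$ of each gate $g$. The other copies are *decoys*. Let $(a,b)$ be admissible, and let $C\in\Sigma^{[k]\times[M]}$ satisfy

$$C_{g,\sigma_g}=\varphi_g(a,b)\qquad\text{for every gate }g.\tag{6}$$

These data define a labelled tree, which we call a *near-solution*.

1. The spine, the inner nodes of the private paths and the remaining nodes of level 1 are attached along their paths from the root.
2. Selectors that are on are children of the root. The others are parked.
3. For each gate $g$, the *active* relay $\mathrm{rel}(g,\sigma_g,\mathrm{in}(g,a))$ is a child of its selector. All other relays are children of $\mathrm{sp}_2$.
4. In a live copy, the guard is reached from the active relay through the two byp nodes. The junction is a child of the active relay if $g$ is on, and is parked otherwise.
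5. In a decoy $(g,\mu)$, the junction is a child of $\mathrm{rel}(g,\mu,\mathrm{dec}_g(C_{g,\mu}))$, and the guard is a child of the junction. The byp nodes are parked.
6. The node $\mathrm{out}(d)$ is a child of the live junction of the first gate of $J_d$ that is on, in a fixed order. If there is no such gate, it is parked.
7. If a selector of $I_d$ is on, then $t_{\chi_d}(d)$ is reached from it through the three alt nodes. Otherwise these nodes are parked and $t_{\chi_d}(d)$ is a child of $\mathrm{out}(d)$. The other twin is always a child of $\mathrm{sp}_4$.

All twins receive label 5, and every other node is labelled with its depth. Suppose that $(a,b)$ misses $u$, and let $d=d(u,a)$. By Proposition 3(b), the only incorrect label is that of the leaf $t_{\chi_d}(d)$, whose parent $\mathrm{out}(d)$ is parked. We call this leaf the *defect*. Moving the defect to $\mathrm{sp}_4$ gives a feasible tree.

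**Proposition 5** *(a) The optimal base cost is $K$, and every near-solution has base cost $K-1$.*

*(b) The vector of a near-solution can be written as*

$$\xi_1^\sigma(a)+\xi_2^\sigma(b)+\xi_3(C),\tag{7}$$

*where $\xi_3$ does not depend on $\sigma$.*

**Proof** (a) Each decoy costs 1. Each live copy costs 1, plus a further 1 if its gate is on. By Proposition 3(a), the cost of the selectors plus the number of gates that are on equals the total supply. This is $|\mathcal D|-1$, so the base cost is $K-1$. Moving the defect to $\mathrm{sp}_4$ adds 1, and the resulting tree is optimal by Proposition 4.

(b) The variables $x_{ij}$, $v_j^h$ and $z_{ij}^h$ are determined by the parent and the label of $j$. If $j$ is not a junction, this pair is a function of $(\sigma,a)$ alone or of $(\sigma,b)$ alone. The label of a junction, and whether it is parked, are functions of $(\sigma,b)$.

It remains to consider the arcs from relays to junctions. They are omitted, so they have no $z$ variables. By (6), the $x$ variable of the arc from $\mathrm{rel}(g,\mu,s)$ to $\mathrm{jun}(g,\mu)$ equals

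$$\mathbf 1[\mathrm{dec}_g(C_{g,\mu})=s]-\mathbf 1[\mu=\sigma_g,\ g\text{ is off},\ s=s_0(g)].$$

The first term depends only on $C$, and the second only on $(\sigma,b)$. $\square$

We now choose $\chi$ so that no single inequality of $F$ excludes too many near-solutions. The exchange used for this is in the spirit of the hiding sets of Kaibel and Weltge [16].

Call an address $a$ *good* if, for each inequality of $F$, the near-solutions with address $a$ that violate it miss at most $\nu/2$ different clients. Here $\sigma$, $b$ and $C$ range over all possibilities.

**Proposition 6** *If at most $2^{\nu/2-2}$ inequalities of $F$ are not $(\nu/2)$-local, then for some $\chi$ at least three quarters of the addresses are good.*

**Proof** Fix $a$. A near-solution with defect $j$ arises from a feasible tree by a $j$-move, and different missed clients give different defects. So a $(\nu/2)$-local inequality cannot prevent $a$ from being good.

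Let $\ell\ge0$ be any other inequality of $F$, and write $\chi_u$ for $\chi_{d(u,a)}$. Let $\Delta(u,\eta)$ be the change in $\ell$ when $t_\eta(d(u,a))$, with label 5, moves from $\mathrm{out}(d(u,a))$ to $\mathrm{sp}_4$. This number does not depend on $\chi$, $\sigma$, $b$ or $C$.

Suppose that a near-solution missing $u$ violates the inequality, and let $u'\ne u$. Move the defect to $\mathrm{sp}_4$. Then move $t_{1-\chi_{u'}}(d(u',a))$ from $\mathrm{sp}_4$ to $\mathrm{out}(d(u',a))$, which has depth 4. The resulting tree is feasible, so $\ell$ has increased. Therefore

$$\Delta(u,\chi_u)>\Delta(u',1-\chi_{u'})\qquad\text{for all }u'\ne u.\tag{8}$$

Sort the $2\nu$ pairs $(u,\eta)$ by nonincreasing $\Delta$, breaking ties independently of $\chi$. Call a pair *chosen* if $\eta=\chi_u$. If (8) holds for more than $\nu/2$ clients $u$, then at least $\nu/2$ chosen pairs precede the first pair that is not chosen. For uniformly random $\chi$, the first $\nu/2$ pairs are all chosen with probability at most $2^{-\nu/2}$.

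By the union bound, each address is good with probability at least $3/4$. Averaging over the addresses gives the result. $\square$

## 5 | ELIMINATING A HIDDEN TABLE

### 5.1 | Test trees

A *test tree* on a finite set $\Omega$ is a binary tree in which each inner node has a *test* $V\subseteq\Omega$, a yes-child and a no-child. The tests above a node $t$ are *accepted* or *rejected* at $t$, according to the child through which the path to $t$ continues. Let $X_t$ be the intersection of the accepted tests, with $X_t=\Omega$ if there are none. The tree has *order at most $L$* if it has at most $2^L$ nodes and at most $L$ yes-steps on every path.

Suppose that some subsets of $\Omega$ are declared *negligible*, and that subsets of negligible sets are negligible. The test tree is a *refutation* if, at every leaf $t$, the set $X_t$ is negligible or is covered by at most $r$ rejected tests. The integer $r\ge2$ is fixed throughout this section.

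As in [6, 9], we treat the smaller side of each branching differently from the larger one.

**Proposition 7** *Let $H=5$. A branch-and-cut proof of size $T$ with $r$-row cuts yields a test tree on the 0–1 vectors, of order $O(\log(Trn))$, whose tests are violation sets of linear inequalities. At every leaf $t$, the set $X_t$ is contained in the violation set of one inequality of the root system, or is covered by at most $r$ rejected tests.*

**Proof** Call an inequality *settled* at $t$ if it holds throughout $X_t$ or its violation set is rejected at $t$. It then remains settled below $t$. We can settle a root inequality, or an inequality implied on 0–1 vectors by at most $r$ settled ones, by testing its violation set. The yes-child is a permitted leaf, and we continue at the no-child.

By Carathéodory's theorem, an aggregated row is a combination of $O(n^2)$ rows. It can be settled with $O(n^2)$ tests, by adding one row at a time. A cut therefore takes $O(rn^2)$ tests. At a leaf of the proof we settle $0\ge1$, after which $X_t$ is empty or is covered by one rejected test.

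At a branching node, test the violation set of the inequality that leads to the larger subtree. That inequality is settled at the no-child, and the other one is settled at the yes-child. Such a yes-step at least halves the remaining proof. The test tree thus has $O(Trn^2)$ nodes and at most $1+\log T$ yes-steps on each path. $\square$

### 5.2 | The elimination

In this subsection $k$, $M$ and $\beta$ are arbitrary positive integers, $\Sigma=\{0,1\}^\beta$ and $q=2^\beta$. The elements of $[k]$ are *sites*, those of $[M]^k$ are *secrets*, and those of $\Sigma^{[k]\times[M]}$ are *tables*. For a table $C$ and a secret $\sigma$, put $C_\sigma=(C_{g,\sigma_g})_{g\in[k]}$. The *density* of a set of tables is its fraction of all tables.

We use Janson's inequality [15, Theorem 2.14]. Choose the elements of a finite set independently at random, and let $Y$ count the members of a given family of subsets that are chosen entirely. Then

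$$\Pr[Y=0]\le\exp\big(-(\mathbb EY)^2/(2\bar\Delta)\big).$$

Here $\bar\Delta$ is the sum, over ordered pairs of intersecting members (equal pairs included), of the probability that both are chosen entirely.

The next estimate is of the type used by Lovett *et al.* [17].

**Proposition 8** *Let $\kappa\ge kq$. Let $U$ be a nonempty set of secrets such that, for every set $J$ of sites, at most a fraction $\kappa^{-|J|}$ of $U$ takes any prescribed values on $J$. For each $\sigma\in U$ fix $y^\sigma\in\Sigma^k$. Then the tables with $C_\sigma\ne y^\sigma$ for all $\sigma\in U$ have density at most $\exp(-\kappa/(4kq))$.*

**Proof** Fix an entry of the table, and replace every symbol prescribed for this entry by the zero symbol. We claim that this does not increase the probability that some equation $C_\sigma=y^\sigma$ holds. Condition on all other entries. The outcome can depend on the fixed entry only if no equation avoiding it holds, while some equation involving it has all its other requirements met. In that case the probability is at least $1/q$ before the change and exactly $1/q$ after it.

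We may therefore assume that all prescribed symbols are zero, and apply Janson's inequality to the set of zero entries. Let $A$ be the number of sites on which two independent uniform elements of $U$ agree. Then

$$\frac{\bar\Delta}{(\mathbb EY)^2}=\mathbb E\big[q^A\,\mathbf 1[A\ge1]\big]\le\sum_{J\ne\emptyset}(q/\kappa)^{|J|}\le e^{kq/\kappa}-1\le\frac{2kq}{\kappa}.\qquad\square$$

Let $\Omega$ be a finite set with a family of negligible subsets, and let $\varphi:\Omega\to\Sigma^k$. A *cube* is a subset of $\Omega$ defined by prescribing some bits of $\varphi$. For each secret, put

$$\Omega_\sigma=\{(P,C):P\in\Omega,\ C_\sigma=\varphi(P)\}.$$

A subset of $\Omega_\sigma$ is negligible if its projection on $\Omega$ is negligible. The next proposition says that a function of the table that does not know the secret can be replaced by a few queries to $\varphi$.

**Proposition 9** *There is an absolute constant $M_0$ with the following property. Let $L\ge1$ be an integer and let $M\ge\max\{M_0,(kqL)^3\}$. Fix a binary tree of order at most $L$. For each inner node $t$ and each secret $\sigma$, let*

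$$V_t^\sigma=\{(P,C)\in\Omega_\sigma:\ f_t^\sigma(P)+\psi_t(C)<0\},$$

*where the functions take values in $\mathbb R\cup\{+\infty\}$ and $\psi_t$ does not depend on $\sigma$.*

*Then the following holds for at least three quarters of the secrets. If the tests $V_t^\sigma$ form a refutation on $\Omega_\sigma$, there is a refutation on $\Omega$ of order at most $8r\beta L$ in which:*

*(a) each test is a cube, or the intersection of a cube with a set $\{f_t^\sigma+\tau<0\}$, where $\tau\in\mathbb R\cup\{+\infty\}$ is a constant;*

*(b) at each node, the cubes of its own test and of its accepted tests together involve at most $6rL$ sites.*

**Proof** A *pattern* $\alpha$ specifies a copy $\mu_g\in[M]$ and a symbol $y_g\in\Sigma$ for each site $g$ of some set. Let $|\alpha|$ be the number of these sites, and call $\alpha$ *full* if $|\alpha|=k$. On these sites, a secret *fits* $\alpha$ if $\sigma_g=\mu_g$, a table fits $\alpha$ if $C_{g,\mu_g}=y_g$, and an element $P\in\Omega$ fits $\alpha$ if $\varphi_g(P)=y_g$.

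There are $\Pi=(Mq+1)^k$ patterns. Let $\Lambda$ be the power of 2 with $4\cdot2^L\Pi^2\le\Lambda<8\cdot2^L\Pi^2$, and put $\lambda_i=\Lambda^{-i}$. We have $kq^2L\ln\Lambda=O((kqL)^2\ln M)=O(M^{2/3}\ln M)$. For a suitable $M_0$, it follows that

$$M\ge4kq^2,\qquad \exp\Big(-\frac{M}{16kq^2}\Big)<\frac{\lambda_L}{2},\qquad \Lambda^L\le q^{kM}.\tag{9}$$

By the last inequality, sets of tables of density exactly $\lambda_i$ exist for all $i\le L$.

*Step 1: states.* A *state* $S=(t,\alpha_0,Z)$ consists of a tree node, a pattern and a set of tables. The initial state consists of the root, the empty pattern and all tables. The other states are generated as follows, without reference to any secret.

Let $t$ be an inner node reached by $i$ yes-steps. An extension $\alpha$ of $\alpha_0$, possibly $\alpha_0$ itself, is *void* if the tables of $Z$ that fit it have density less than $\lambda_{i+1}$. If $\alpha$ is not void, choose among these tables a set $Y_\alpha$ of density $\lambda_{i+1}$ with the smallest values of $\psi_t$. Let $\tau_\alpha$ be the largest value of $\psi_t$ on $Y_\alpha$. The successors of $S$ are

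$$S_\alpha=(\mathrm{yes}(t),\alpha,Y_\alpha)\quad(\alpha\text{ not void}),\qquad S_{\rm no}=\Big(\mathrm{no}(t),\alpha_0,Z\setminus\bigcup_\alpha Y_\alpha\Big).$$

The sets of tables shrink along every sequence of successors. Moreover,

$$\psi_t\le\tau_\alpha\text{ on }Y_\alpha,\qquad \psi_t\ge\tau_\alpha\text{ on the tables of }S_{\rm no}\text{ that fit }\alpha.\tag{10}$$

Suppose that $\sigma$ fits a non-void $\alpha$. We call $\alpha$ *complete for $\sigma$* if, for every full extension of $\alpha$ that $\sigma$ fits, the tables of $Y_\alpha$ fitting that extension have density at least $\lambda_{i+1}/(2\Pi)$. A full non-void pattern is complete.

For $\sigma$ fitting $\alpha_0$, we define a number of queries $\delta(S,\sigma)$ by induction from the leaves. If $t$ is a leaf, it is 0. Otherwise put $D(\alpha,\sigma)=0$ for void $\alpha$. For non-void $\alpha$, let $D(\alpha,\sigma)$ be the least of the following options:

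- $\delta(S_\alpha,\sigma)$, provided that $\alpha$ is complete for $\sigma$;
- $1+\max_{y\in\Sigma}D(\alpha+(g,\sigma_g,y),\sigma)$, for a site $g$ not in $\alpha$.

Then set $\delta(S,\sigma)=\max\{D(\alpha_0,\sigma),\delta(S_{\rm no},\sigma)\}$.

*Step 2: most secrets need few queries.* Put $A_t=0$ at the leaves and $A_t=A_{\mathrm{no}(t)}+2A_{\mathrm{yes}(t)}+1$ elsewhere. We claim that, for every state and every integer $w\ge0$,

$$\Pr[\delta(S,\sigma)>w\mid\sigma\text{ fits }\alpha_0]\le A_t2^{-w}.\tag{11}$$

We argue by induction from the leaves. It suffices to show that $D(\alpha_0,\sigma)>w$ has conditional probability at most $(2A_{\mathrm{yes}(t)}+1)2^{-w}$. Suppose that it has larger probability.

For an extension $\alpha$ of $\alpha_0$, put $j(\alpha)=|\alpha|-|\alpha_0|$. Let $U_\alpha$ consist of the secrets that fit $\alpha$ and have $D(\alpha,\sigma)>w-j(\alpha)$. Let $p_\alpha$ be their fraction among the secrets that fit $\alpha$. Choose $\alpha$ to maximize $p_\alpha2^{-j(\alpha)}$, and write $j=j(\alpha)$. Comparison with $\alpha_0$ gives

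$$p_\alpha>(2A_{\mathrm{yes}(t)}+1)\,2^{-(w-j)}.$$

In particular $w-j>0$, and $\alpha$ is not void. By induction, less than half of $U_\alpha$ has $\delta(S_\alpha,\sigma)>w-j$. Hence the set $U$ of secrets in $U_\alpha$ for which $\alpha$ is not complete contains at least half of $U_\alpha$. In particular, $\alpha$ is not full.

Prescribe copies on a nonempty set $J$ of sites outside $\alpha$. There are $q^{|J|}$ extensions $\alpha'$ of $\alpha$ to $J$ with these copies. By the second option in the definition of $D$, every secret of $U_\alpha$ with the prescribed copies belongs to one of the sets $U_{\alpha'}$. The choice of $\alpha$ gives $p_{\alpha'}\le2^{|J|}p_\alpha$. So the fraction of $U$ with the prescribed copies is at most

$$2(2q/M)^{|J|}\le(4q/M)^{|J|}.$$

For each $\sigma\in U$, choose a full extension that witnesses the failure of completeness, and delete from $Y_\alpha$ the tables that fit it. Since $|U|\le\Pi$, a set of density at least $\lambda_{i+1}/2\ge\lambda_L/2$ remains. These tables fit $\alpha$, so they disagree with each chosen extension at some site outside $\alpha$. Apply Proposition 8 to those sites with $\kappa=M/(4q)$. It bounds the density by $\exp(-M/(16kq^2))$, which contradicts (9). This proves (11).

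At the root, $A_t\le2^{2L}$. Take $w=4L$. By (11), at least three quarters of the secrets have $\delta\le w$ at the initial state. Fix such a secret $\sigma$.

*Step 3: the new tree.* Starting with the initial state, we build a subtree for each state $S=(t,\alpha_0,Z)$ that we reach. We maintain $|\alpha_0|+\delta(S,\sigma)\le w$, and we pass to a state $S_\alpha$ only when $\alpha$ is complete.

Consequently, if $t$ is reached by $i$ yes-steps, every full extension of $\alpha_0$ that $\sigma$ fits is fitted by a subset of $Z$ of density at least

$$\frac{\lambda_i}{2\Pi}-2^L\,\Pi\,\lambda_{i+1}\ \ge\ \lambda_{i+1}.\tag{12}$$

Indeed, the first term is a lower bound at the root or just after a yes-step, and each later no-step removes density at most $\Pi\lambda_{i+1}$.

Let $t$ be an inner node. By (12), no extension that $\sigma$ fits is void. The minimizing options in the definition of $D(\alpha_0,\sigma)$ therefore give a decision tree of depth at most $w$ that queries symbols of $\varphi(P)$. It leads each $P$ fitting $\alpha_0$ to a complete pattern $\alpha$ that $P$ fits, with $|\alpha|+\delta(S_\alpha,\sigma)\le w$. For its leaves $\alpha$, one after the other, make the tests

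$$V_\alpha=\{P:\ P\text{ fits }\alpha,\ f_t^\sigma(P)+\tau_\alpha<0\}.$$

After a yes, continue with $S_\alpha$. After the last no, continue with $S_{\rm no}$.

Now let $t$ be a leaf, and let $P$ satisfy all tests accepted so far in the new tree. Then $P$ fits $\alpha_0$, so (12) supplies a table $C\in Z$ with $C_\sigma=\varphi(P)$. The first part of (10) shows that $(P,C)\in X_t$. If $X_t$ is negligible, we can therefore stop at a leaf.

Otherwise $X_t$ is covered by the rejected tests of at most $r$ earlier nodes $t_1,t_2,\dots$. Run the decision trees of the states through which we passed at these nodes, one bit at a time. To query a bit, test the cube where it is 0 and, after a no, the cube where it is 1. The leaf that rejects both is covered by these two tests.

The queries end with patterns $\alpha_1,\alpha_2,\dots$. Take any $P$ that satisfies the accepted tests at this point, and take $C$ as above. Then $C$ fits all these patterns, and $(P,C)\in V_{t_l}^\sigma$ for some $l$. By the second part of (10), $P$ belongs to the test $V_{\alpha_l}$ made at the state of $t_l$. That test was rejected. So the new leaf is covered by at most $r$ rejected tests, and we have a refutation.

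*Step 4: its size.* Statement (a) is clear, and (b) holds because $(r+1)w\le6rL$. The patterns of the reached states at a given node $t$ are the leaves of a single decision tree of depth at most $w$. So there are at most $q^w$ such states. The new tree therefore has at most $3\cdot2^Lq^{(r+1)w}$ tests, and each path has at most $L+r\beta w$ yes-steps. Its order is at most $8r\beta L$. $\square$

## 6 | THE LOWER BOUND

After two eliminations, only conditions on a few servers will remain. We handle them by an expansion argument of the kind used for resolution by Ben-Sasson and Wigderson [2].

**Proposition 10** *Restrict the allowed clients of at most $w$ servers, and let $S$ be the set of clients missed by some matching that obeys the restrictions. Then $|S|\le w/\gamma$ or $|S|>\nu/2$. Without restrictions, $|S|>\nu/2$.*

**Proof** We may assume that some matching $\omega$ obeys the restrictions. Let $u^*$ be the client it misses. Allow a step from $u$ to $\omega(e)$ whenever $u$ is an allowed client of $e$. We claim that $S$ is the set of clients reachable from $u^*$.

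Shifting the servers along a shortest sequence of steps shows that every reachable client belongs to $S$. Conversely, let $\omega'$ obey the restrictions and miss $u$. The map $\omega\circ(\omega')^{-1}$ is injective, and $u^*$ is not in its image. Iterating it from $u^*$ thus gives a sequence of steps without repetition, which can end only at $u$.

It follows that $\omega$ assigns every unrestricted server adjacent to $S$ to a client of $S\setminus\{u^*\}$. So at most $|S|-1+w$ servers are adjacent to $S$. If $|S|\le\nu/2$, expansion gives at least $(1+\gamma)|S|-1$ such servers, and hence $\gamma|S|\le w$. For $w=0$ this is impossible, since $S$ is nonempty. $\square$

**Proof of Proposition 2** Take $\varepsilon=1/1300$, so that $n^\varepsilon\le\nu^{1/5}$ for large $n$. Use the instance of Section 4, with $\chi$ given by Proposition 6. Statement 1 and the assertion about the list of cuts follow from Propositions 4 and 5(a).

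Suppose that there is a proof of optimality of size at most $2^{n^\varepsilon}$ with $r$-row cuts, where $r=\lfloor n^\varepsilon\rfloor$. Proposition 7 gives a test tree of order at most $L_1=O(\nu^{1/5})$. Put $L_2=8r\beta L_1$ and $w=6rL_2$. Since $\beta=O(\log\nu)$, we have $rw=O(\nu^{4/5}\log\nu)$. For large $n$, therefore,

$$L_1\le L_2\le\nu,\qquad rw/\gamma\le\nu/2.\tag{13}$$

*Eliminating the decoys.* Let $\Omega$ be the set of admissible pairs $(a,b)$ with $a$ good. Declare a subset negligible if, for each $a$, its pairs with address $a$ miss at most $\nu/2$ clients. Take the gates as sites, with $\varphi$ as in Section 4.3.

For every secret $\sigma$, the elements of $\Omega_\sigma$ define near-solutions, and we evaluate the tests on their vectors. No near-solution violates $cx\le\mathrm{OPT}-1$, by Proposition 5(a). The violation set of an inequality of $F$ is negligible, because the addresses are good. So we obtain a refutation on every $\Omega_\sigma$. By (7), its tests have the form

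$$f_1^\sigma(a)+f_2^\sigma(b)+\psi(C)<0.$$

By (13), $M\ge(kqL_1)^3$. Proposition 9 thus provides a secret $\sigma$, which we fix, and a refutation on $\Omega$ of order at most $L_2$.

Each bit of $\varphi$ depends on $a$ alone or on $b$ alone. Hence every new test can be written as $f(a)+\psi(b)<0$, where $f$ or $\psi$ takes the value $+\infty$ if one of its prescribed bits is wrong. These functions are defined for all addresses and all tables $b$.

*Eliminating the table $b$.* We apply Proposition 9 again, with different data. The base set $\Omega'$ is the set of matchings, and a subset is negligible if its members miss at most $\nu/2$ clients. The sites are the servers, and the symbol of a server is a two-bit code of its client. The tables are the $b$, and the secrets are the addresses. The size condition holds because $m\ge(4(\nu-1)L_2)^3$.

For a good address $a$, the set $\Omega'_a$ can be identified with the part of $\Omega$ that has address $a$. Our tests form a refutation on it. At least three quarters of the addresses are good, and at least three quarters satisfy the conclusion of Proposition 9. Choose an address with both properties.

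Now each $f(a)$ is a constant. We obtain a refutation on the matchings in which every test is a cube or is empty. At every node, its own test and its accepted tests together restrict at most $w$ servers.

*The contradiction.* Call a set of matchings *large* if its members miss more than $\nu/2$ clients. At the root, $X_t$ is large by Proposition 10. At a node $t$ with test $V$, go to the yes-child if $X_t\cap V$ is large, and to the no-child otherwise. In the second case, Proposition 10 shows that the members of $X_t\cap V$ miss at most $w/\gamma$ clients.

The sets $X_t$ remain large and only shrink along this path. At its leaf, $X_t$ is therefore not negligible. Nor can it be covered by $r$ rejected tests, since its members would then miss at most $rw/\gamma\le\nu/2$ clients. This contradicts the definition of a refutation. $\square$

## 7 | CONCLUSIONS

We have compared node-based and arc-based models by the size of their branch-and-cut proofs. The bound of the simple arc-based model can be recovered in the node variables with polynomial effort. The layered cuts, in contrast, imply inequalities in $x$ alone that need exponentially large derivations. This holds for every model covered by Proposition 2, including the Miller–Tucker–Zemlin, assignment and partial-ordering models. It addresses both questions at the end of [7] in terms of proof size, although it does not describe the projection of the layered cuts explicitly. For $H=5$ the arc-based model has only a constant factor more variables, and dropping the hop index from a vanishing fraction of the arcs already causes the exponential loss.

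The exponent obtained here is very small, and the result makes no prediction for instances of benchmark size. Three questions remain open. The first is whether the separation holds for $H=3$ or $H=4$. The second is whether it holds when only a fixed relative optimality gap has to be certified. The third is whether Proposition 1 extends to the lifted model $sAH$ of [7].
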